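# RECOVERABILITY OF ℓ₁ STOCHASTIC COLLOCATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Yan, Guo, and Xiu showed that a Legendre expansion of total degree $P$ in $d\ge P$ variables, with $M$ coefficients, is recovered by $\ell_1$-minimization up to its best $s$-term error, with high probability, from $N\gtrsim 3^Ps\log^3(s)\log(M)$ exact values at independent uniform nodes. Their proof rests on the restricted isometry theorem for bounded orthonormal systems. We give a short, self-contained proof that bounds the null space of the interpolation matrix directly. It uses Markov's and Jensen's inequalities and one integration over level sets, with no chaining, symmetrization, or restricted isometries. For $s\ge2$, the same argument shows that $\log^2(s)$ may replace $\log^3(s)$ in both the sample size and the probability bound. The condition $d\ge P$ is not needed.

KEY WORDS: *stochastic collocation, Legendre polynomials, ℓ₁-minimization, null space, Maurey's empirical method*

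## 1. INTRODUCTION

Stochastic collocation builds a polynomial surrogate for a model with random inputs by running the model at finitely many nodes. When there are many inputs, the unknown coefficients usually outnumber the affordable runs. One may then select the interpolant whose coefficients have the smallest $\ell_1$-norm [1]. For Legendre polynomials and uniform random nodes, this method was justified by Yan, Guo, and Xiu [2, Theorem 3]. Their theorem is the subject of this paper.

The argument in [2] bounds the Legendre basis by $K=3^{P/2}$ and then quotes two theorems. One gives the restricted isometry property (RIP) for sampled bounded orthonormal systems [3, 4], and the other deduces recovery from the RIP [5]. Most of the difficulty lies in the first, which goes back to the chaining argument of [6]; see also [7]. More elementary multiscale proofs of the RIP were found in [8, 9] and extended to general bounded systems in [10, 11]. Most recently, an entropic descent method has given sharper bounds for Fourier and Hadamard matrices [12] and for a related selection problem [13].

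Recovery from exact data needs less than the RIP. It is enough to show that if a polynomial has coefficients of unit $\ell_1$-norm and vanishes at all the nodes, then its $L^2$-norm is small. The reason is as follows. The set where such a polynomial exceeds a given level is nearly covered by a member of a fixed finite family of sets, and that member contains almost no nodes. It must therefore have small measure. Integration over the level then bounds the $L^2$-norm.

Several of the ideas are borrowed. Replacing a convex combination by a random average is Maurey's method [14]. Our treatment of a single level follows the margin bound for voting classifiers of Schapire, Freund, Bartlett, and Lee [15], and variance-sensitive versions of that bound appear in [16]. Letting the length of the average depend on the level is central to Bourgain [8] and to Haviv and Regev [9], which is the closest earlier proof. Averaging an exponential moment over a parameter is familiar from PAC-Bayesian analysis [17]. The passage from the null space to recovery is due to Kashin and Temlyakov [18]. Our contribution is to combine these ideas so that different levels never interact, using a tail bound that keeps $K$ out of the logarithms. The latter point is needed to obtain the theorem of [2] for all $P$ and $s$.

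Section 2 fixes the notation and states the theorem of [2]. Section 3 contains the complete proof. Section 4 compares it with the existing proofs, and Section 5 is a summary.

## 2. SPARSE COLLOCATION: THE SETUP

### 2.1 Bounded Orthonormal Systems

Let $\nu$ be a probability measure. Real functions $\phi_1,\dots,\phi_M$ form a *bounded orthonormal system* with bound $K$ if

$$\int\phi_j\phi_m\,d\nu=\delta_{jm},\qquad \sup_z|\phi_m(z)|\le K,\qquad 1\le j,m\le M. \tag{1}$$

For the Legendre system, $\nu$ is the uniform probability measure on $[-1,1]^d$. The functions are the $M=\binom{P+d}{d}$ products

$$L_{\mathbf k}(z)=\prod_{i=1}^d l_{k_i}(z_i),\qquad k_1+\dots+k_d\le P,$$

where $l_k$ is the Legendre polynomial of degree $k$, normalized with respect to $dx/2$. The classical bound $|l_k|\le\sqrt{2k+1}$ on $[-1,1]$ (see [19]) and the inequality $2k+1\le3^k$ show that (1) holds with

$$K^2=3^P. \tag{2}$$

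### 2.2 The Recovery Problem

Draw nodes $z^{(1)},\dots,z^{(N)}$ independently from $\nu$, and let $\mathbf A=(\phi_m(z^{(n)}))$ be the $N\times M$ interpolation matrix. An unknown vector $\widetilde{\mathbf c}\in\mathbb R^M$ is estimated by a solution of

$$\min\|\mathbf c\|_1\qquad\text{subject to}\quad \mathbf A\mathbf c=\mathbf A\widetilde{\mathbf c}. \tag{3}$$

For an integer $s\ge1$, let $\sigma_{s,1}(\widetilde{\mathbf c})$ be the $\ell_1$-distance from $\widetilde{\mathbf c}$ to the vectors with at most $s$ nonzero entries. Logarithms are natural, and $\gtrsim$, $\lesssim$ hide universal constants.

Theorem 3 of [2] concerns the Legendre system with $d\ge P$. It states that if

$$N\gtrsim3^Ps\log^3(s)\log(M), \tag{4}$$

then $\|\mathbf c-\widetilde{\mathbf c}\|_2\lesssim\sigma_{s,1}(\widetilde{\mathbf c})/\sqrt s$ with probability at least $1-M^{-\gamma\log^3(s)}$, where $\gamma>0$ is universal.

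## 3. RECOVERABILITY VIA LEVEL SETS

### 3.1 Auxiliary Results

The first lemma is a variant of Hoeffding's inequality in which the second moment appears as a factor.

**Lemma 1.** *Let $X$ be a random variable with $|X|\le1$, and let $\bar X$ be the average of $k$ independent copies of $X$. For $0<t\le1$,*

$$\Pr\big(|\bar X-\mathbb EX|>t\big)\le\frac{2\,\mathbb EX^2}{e^{kt^2/4}-1}.$$

*Proof.* Put $a=kt^2/4$, $b=\mathbb EX^2\le1$, and $Y=\frac t2(X-\mathbb EX)$. Since $|Y|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm Y}\le e^{bt^2/4}$. The variable $T=\frac{kt}2(\bar X-\mathbb EX)$ is a sum of $k$ independent copies of $Y$. Hence

$$\mathbb E(\cosh T-1)\le e^{ab}-1\le b(e^a-1),$$

where the last step uses convexity. If $|\bar X-\mathbb EX|>t$, then $|T|>2a$, and so

$$\cosh T-1\ge\tfrac12(e^a-e^{-a})^2\ge\tfrac12(e^a-1)^2.$$

Markov's inequality gives the claim. □

The second lemma is the standard reduction to the null space [18].

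**Lemma 2.** *Suppose that*

$$\|\mathbf v\|_2\le\frac{\|\mathbf v\|_1}{4\sqrt s}\qquad\text{for all }\mathbf v\in\ker\mathbf A. \tag{5}$$

*Then for every $\widetilde{\mathbf c}\in\mathbb R^M$, every solution $\mathbf c$ of (3) satisfies*

$$\|\mathbf c-\widetilde{\mathbf c}\|_2\le\frac{\sigma_{s,1}(\widetilde{\mathbf c})}{\sqrt s}. \tag{6}$$

*Proof.* Let $\mathbf v=\mathbf c-\widetilde{\mathbf c}\in\ker\mathbf A$ and $\sigma=\sigma_{s,1}(\widetilde{\mathbf c})$. Choose a set $S$ of at most $s$ indices with $\|\widetilde{\mathbf c}_{S^c}\|_1=\sigma$. By minimality,

$$\|\widetilde{\mathbf c}_S\|_1+\sigma\ge\|\mathbf c\|_1\ge\|\widetilde{\mathbf c}_S\|_1-\|\mathbf v_S\|_1+\|\mathbf v_{S^c}\|_1-\sigma.$$

Thus $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\sigma$. By (5), $\|\mathbf v_S\|_1\le\sqrt s\,\|\mathbf v\|_2\le\|\mathbf v\|_1/4$. It follows that $\|\mathbf v\|_1\le4\sigma$, and a second use of (5) gives (6). □

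### 3.2 Main Result: The Null Space

Throughout, $C=10^6$. We have not tried to optimize the constants.

**Proposition 3** (Null space bound)**.** *Let $s,M\ge2$, let $\phi_1,\dots,\phi_M$ satisfy (1), and draw the nodes independently from $\nu$. If*

$$N\ge CK^2s\log^2(s)\log(M), \tag{7}$$

*then (5) holds with probability at least $1-\exp\big(-N/(1024K^2s)\big)$.*

*Proof.* Put

$$\lambda=\frac N{K^2},\qquad u=\frac{\lambda}{512s},\qquad r=4096s,\qquad k(t)=\left\lceil\frac{4\log(1+rt)}{t^2}\right\rceil\quad(0<t\le1).$$

Let $G_t$ be the set of all averages of $k(t)$ of the functions $\pm\phi_m/K$, with repetitions allowed. It has at most $(2M)^{k(t)}$ elements.

We shall integrate over $t$ against the probability measure $2t\,dt$ on $(0,1]$. Using $\log(1+x)\le x$ for $x\le1$ and $\log(1+x)\le\log x+1/x$ for $x\ge1$, we find

$$\kappa:=\int_0^1k(t)\,2t\,dt\le1+8\int_0^r\frac{\log(1+x)}x\,dx\le17+4\log^2r\le712\log^2s,$$

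since $r\le s^{13}$ and $s\ge2$. Therefore (7) gives $\kappa\log(2M)\le u$.

*Step 1: two properties of the nodes.* For a measurable set $B$, define its shortage of nodes by

$$\Delta(B)=\tfrac N2\,\nu(B)-\#\{n:z^{(n)}\in B\}.$$

By independence, and because $1-e^{-1}>\frac12$,

$$\mathbb Ee^{\Delta(B)}=e^{N\nu(B)/2}\big(1-(1-e^{-1})\nu(B)\big)^N\le1.$$

Let $D(t)=\max_{g\in G_t}\Delta(\{|g|>t\})$. Bounding the maximum of the exponentials by their sum gives $\mathbb Ee^{D(t)}\le(2M)^{k(t)}$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E\exp\left(\int_0^1\big[D(t)-k(t)\log(2M)\big]\,2t\,dt\right)\le\int_0^1\frac{\mathbb Ee^{D(t)}}{(2M)^{k(t)}}\,2t\,dt\le1.$$

Markov's inequality shows that, except with probability at most $e^{-u}$,

$$\int_0^1D(t)\,2t\,dt\le\kappa\log(2M)+u\le2u. \tag{8}$$

Next, $e^x\le1+2x$ on $[0,1]$, so (1) gives $\mathbb E\exp\big(K^{-2}\sum_n\phi_m(z^{(n)})^2\big)\le e^{2\lambda}$ for each $m$. Hence, except with probability at most $Me^{-\lambda}$,

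$$K^{-2}\sum_{n=1}^N\phi_m(z^{(n)})^2\le3\lambda\qquad\text{for all }m. \tag{9}$$

We have $\lambda\ge2u$ and, since $\kappa\ge1$, also $u\ge\log(2M)\ge\log4$. The total failure probability is thus at most $2e^{-u}\le e^{-u/2}$, which is the asserted bound. From now on, fix nodes satisfying (8) and (9).

*Step 2: one level.* Let $\mathbf v\in\ker\mathbf A$ with $\|\mathbf v\|_1=1$. Let $X$ be the random function that equals $\operatorname{sgn}(v_m)\phi_m/K$ with probability $|v_m|$. Its pointwise mean and second moment are

$$h=K^{-1}\sum_mv_m\phi_m,\qquad b=K^{-2}\sum_m|v_m|\,\phi_m^2.$$

The function $h$ vanishes at every node, and $|h|\le1$. By (1) and (9),

$$N\int h^2\,d\nu=\lambda\|\mathbf v\|_2^2,\qquad N\int b\,d\nu=\lambda,\qquad\sum_nb(z^{(n)})\le3\lambda. \tag{10}$$

Fix $t\in(0,1]$. Let $g\in G_t$ be the average of $k(t)$ independent copies of $X$, and put $F=\{|g-h|>t\}$. By Lemma 1 and the choice of $k(t)$,

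$$\Pr\nolimits_g(z\in F)\le\frac{2b(z)}{rt}\qquad\text{for every }z. \tag{11}$$

The set $\{|g|>t\}$ contains $\{|h|>2t\}\setminus F$. It also contains exactly the same nodes as $F$, because $h$ vanishes at the nodes. Hence

$$D(t)\ge\Delta(\{|g|>t\})\ge\tfrac N2\,\nu(|h|>2t)-\tfrac N2\,\nu(F)-\#\{n:z^{(n)}\in F\}.$$

Take the expectation over $g$. By (10) and (11), the two subtracted terms have means at most $\lambda/(rt)$ and $6\lambda/(rt)$. Thus

$$D(t)\ge\tfrac N2\,\nu(|h|>2t)-\frac{7\lambda}{rt}. \tag{12}$$

*Step 3: integration.* Since $|h|\le1$, we have $\int_0^1\nu(|h|>2t)\,2t\,dt=\frac14\int h^2\,d\nu$. Integrating (12) against $2t\,dt$ and using (8) and (10), we obtain

$$2u\ge\frac\lambda8\|\mathbf v\|_2^2-\frac{14\lambda}r.$$

Consequently

$$\|\mathbf v\|_2^2\le\frac{16u}\lambda+\frac{112}r\le\frac1{32s}+\frac1{32s}=\frac1{16s},$$

which is (5). □

### 3.3 Main Result: Recoverability for Legendre Polynomials

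**Theorem 4** (Recovery from uniform nodes)**.** *Let $d,P\ge1$, $s\ge2$, and $M=\binom{P+d}d$. Let $\mathbf A$ be the interpolation matrix of the Legendre system of total degree $P$ at $N$ independent uniform nodes in $[-1,1]^d$, where*

$$N\ge C\,3^Ps\log^2(s)\log(M). \tag{13}$$

*Then, with probability at least*

$$1-\exp\left(-\frac N{1024\cdot3^Ps}\right), \tag{14}$$

*for every $\widetilde{\mathbf c}\in\mathbb R^M$ every solution $\mathbf c$ of (3) satisfies $\|\mathbf c-\widetilde{\mathbf c}\|_2\le\sigma_{s,1}(\widetilde{\mathbf c})/\sqrt s$. In particular, all $s$-sparse vectors are then recovered exactly.*

*Proof.* Combine (2), Proposition 3, and Lemma 2. □

This contains the theorem of [2], including its probability bound. Indeed, suppose that $s,M\ge2$ and that (4) holds with the constant $2C$. Then (13) holds because $2\log s>1$, and (14) is at least $1-M^{-\gamma\log^3(s)}$ with $\gamma=C/512$. If $s=1$ or $M=1$, the probability claimed in [2] is zero and there is nothing to prove.

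Under (13) alone, the probability (14) is at least $1-M^{-(C/1024)\log^2(s)}$.

## 4. COMPARISON WITH EXISTING PROOFS

The classical route to the RIP [3, 6], on which [2] relies, symmetrizes the empirical process and applies Dudley's entropy integral. It then needs two covering number estimates and a concentration inequality for suprema of empirical processes. In [7], a tail bound from generic chaining replaces the concentration step. A further theorem, such as [5], converts the RIP into recovery. Of all these tools, Section 3 retains only Maurey's random average, which is the source of one of the covering estimates.

The simplest earlier proof of the RIP that we know is the one in [9, Section 3], for finite unitary matrices. It chooses approximants at all scales of a geometric sequence and partitions the rows by the first scale at which an approximant is large. From these pieces it builds and counts a second family of nets. It then reassembles the squared function by a case analysis outside an exceptional set of rows. In our proof, the single inequality (12) and its integral replace this construction. Each level is treated alone, and the approximation errors are simply averaged.

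The dependence on $K$ also differs. The extensions of [8, 9] to general bounded systems [10, 11] assume at least $N\gtrsim K^2s\log^2(K^2s)\log(M)$. For $K^2=3^P$ this contains a factor of order $(P+\log s)^2$, so these results do not imply the theorem of [2] when $P$ is large compared with $\log^{3/2}s$. The factor $\mathbb EX^2$ in Lemma 1 removes this loss. It makes the error term in (12) proportional to $N/K^2$, like the main term, so that $r$ need not depend on $K$.

The descent method of [12] needs only on the order of $s\log(2s)\log(2eM/s)$ rows of a unitary matrix whose entries all have the same modulus. In that setting it is sharper than (7). Its proof uses an adaptive predictor, a relative entropy potential, an encoding of the predictor's corrections, and a comparison of two independent samples. Its authors remark that a lighter version yields $\log^2M$ in place of the two logarithms. Neither statement covers the Legendre system.

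All these works prove two-sided norm estimates, which also apply to noisy data. We do not prove such estimates, and part of our saving comes from this, since the theorem of [2] does not require them.

## 5. SUMMARY

We have proved the recoverability theorem of Yan, Guo, and Xiu for exact data at independent uniform nodes. Apart from basic probability, the only outside fact used is the classical bound on the Legendre polynomials. The recovery holds for all coefficient vectors simultaneously and without the condition $d\ge P$. For $s\ge2$, it requires only $N\ge C\,3^Ps\log^2(s)\log(M)$ nodes, with the success probability (14). We make no claim that this number of nodes is optimal.
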